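Claude

*Autonomous unpublished manuscript*

# A SHORT PROOF OF THE VERIFICATION THEOREM FOR COMBINED STOCHASTIC CONTROL AND IMPULSE CONTROL

**Abstract**

We give a short proof of the verification theorem of Brekke and Øksendal. If the slack in the quasi-variational inequalities is refunded to the controller, then deleting her last intervention does not change her expected total. Both halves of the theorem follow from this. We state two conditions that the original proof uses tacitly: expectation commutes with the sum of the intervention profits, and the candidate strategy intervenes only outside the continuation region. Examples show that the theorem is false if either is omitted.

## 1. Introduction

Suppose that the manager of a warehouse can adjust the production rate at any moment, and can also place bulk orders at times of her choosing. She has guessed a formula $\phi$ for her best expected profit, and has checked that no production rate and no single order does better than $\phi$ predicts. Why can no strategy do better in the long run?

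The verification theorem of Brekke and Øksendal [BØ, Theorem 3.1] answers this question. We prove it by the following argument. Whenever a decision falls short of $\phi$, refund the difference. Never intervening is then worth exactly $\phi$, and each intervention is an even exchange. So the interventions can be deleted, last one first, at no gain or loss. In the limit,

$$\text{expected profit}=\phi-\text{expected refunds}.$$

The refunds are nonnegative for every strategy and zero for the candidate, and this is the theorem.

We keep the generality of [BØ]: the diffusion may degenerate or explode, intervention profits may have either sign, and $\phi$ is only stochastically $C^2$. We assume explicitly that expectation commutes with the sum of the intervention profits, and that the candidate intervenes only outside the continuation region. These are conditions (2.6) and (3.13) below. The proof in [BØ] uses both, and the printed statement fails if either is dropped (Remarks 3.3 and 3.4).

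The earlier proofs known to us work along the controlled path. In [BØ] that path is localized and Dynkin's formula is applied between consecutive interventions. The resulting inequalities are summed and regrouped, and the argument is then repeated with equalities. See also [ØS, Theorem 6.2]. For pure impulse control, [C, Proposition 2.2] and [CS, Theorem 2.3] use optional sampling for nonnegative superharmonic functions on the same intervals. The sketch in [Ba, Proposition 3.2] smooths $\phi$ and uses Itô's formula with jumps.

Those proofs are already short, so the gain here is modest. We use Dynkin's formula once, for the diffusion without interventions started at a fixed point. The controlled path needs no localization, no optional sampling and no treatment of exceptional sets. There is no sum over intervals to regroup and no second pass for optimality.

The closest precedent is [C, Lemma 2.1]. It uses the strong Markov property to rewrite the profit of an impulse control exactly, in terms of the value of never intervening. The refunds turn $\phi$ itself into such a value, which makes the further superharmonic argument of [C] unnecessary here. Exact formulas for the shortfall of a strategy are well known, as the *fundamental identity* in stochastic control (e.g. [FG, Proposition 5.5]) and as the *performance difference lemma* in discrete time [KL]. Changing a strategy one decision at a time is the idea behind policy improvement [H].

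## 2. The combined control problem

We recall the model of [BØ]. All data are measurable. Between interventions the state satisfies

$$dX_t=b(X_t,u(X_t))\,dt+\sigma(X_t,u(X_t))\,dB_t, \tag{2.1}$$

where $b$ and $\sigma$ are Lipschitz and $B$ is an $\mathcal F_t$-Brownian motion. Let $\mathcal U$ be the set of measurable $u:\mathbf R^n\to U$ for which (2.1) has, from each starting point, a unique weak solution $X^u$ up to explosion.

Weak uniqueness gives the *strong Markov property*: if a process solves (2.1) from a stopping time $\tau$ onwards, then, given $\mathcal F_\tau$, its future has the law of $X^u$ started from its position at time $\tau$. Indeed, conditioned on an event of $\mathcal F_\tau$, the shifted process is again a weak solution, so its initial distribution determines its law. (See [K, Theorems 21.10 and 21.11]; after explosion one adds a cemetery state.)

Fix a domain $S\subset\mathbf R^n$, a set $Z$ of impulses and a map $\gamma:\overline S\times Z\to\overline S$. A *combined control* $w=(u,v)$ consists of $u\in\mathcal U$ and a list $v$ of stopping times $\tau_1\le\tau_2\le\cdots$ with $\mathcal F_{\tau_k}$-measurable impulses $\zeta_k\in Z$.

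The controlled process is built one intervention at a time. Put $\tau_0=0$ and $X^{(0)}=X^u$. The process $X^{(k)}$ equals $X^{(k-1)}$ before $\tau_k$. At $\tau_k$ it moves from

$$X_{\tau_k^-}:=X^{(k-1)}_{\tau_k}\qquad\text{to}\qquad X_{\tau_k}:=X^{(k)}_{\tau_k}=\gamma(X_{\tau_k^-},\zeta_k), \tag{2.2}$$

and from then on it solves (2.1). Set $X_t=X^{(k)}_t$ for $\tau_k\le t<\tau_{k+1}$. Simultaneous interventions are performed in order, and (2.2) always denotes the states just before and just after the $k$-th one. Let $T^*$ be the explosion time of $X$, and let

$$T=\inf\{t\in(0,T^*);\ X_t\notin S\}\wedge T^*. \tag{2.3}$$

**DEFINITION 2.1.** The control $w$ is *admissible*, written $w\in\mathcal W$, if $\tau_k\uparrow T$ a.s. for every starting point. A finite list is completed by void interventions at time $T$, which leave the state unchanged and earn nothing.

For $w\in\mathcal W$ and $m\ge0$, let $w_m\in\mathcal W$ be the control that keeps only the first $m$ interventions. Its state is $X^{(m)}$, and we write $T^{(m)}$ for its exit time.

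Let $f(y,\alpha)$ be the profit rate, $K(y,\zeta)$ the intervention profit, and $g:\partial S\to\mathbf R$ a bounded bequest function. We abbreviate

$$f^u(y)=f(y,u(y)),\qquad K_k=K(X_{\tau_k^-},\zeta_k),\qquad g_T=g(X_T)\,\chi_{\{T<T^*\}},$$

with $K_k=0$ for a void intervention. The *performance* and the *value function* are

$$J^w(x)=E^x\Big[\int_0^Tf^u(X_t)\,dt+g_T+\sum_{k\ge1}K_k\Big],\qquad \Phi(x)=\sup_{w\in\mathcal W}J^w(x). \tag{2.4}$$

For all $x\in S$ and $w\in\mathcal W$ we assume that

$$E^x\Big[\int_0^T|f^u(X_t)|\,dt\Big]<\infty \tag{2.5}$$

and that

$$E^x\Big[\sum_{k\ge1}K_k\Big]=\sum_{k\ge1}E^x[K_k], \tag{2.6}$$

both sides of (2.6) being defined, possibly infinite.

**REMARK 2.2.** Condition (2.6) is not listed in [BØ], but it is used there in passing from (3.24) to (3.25) and from (3.26) to (3.27). It holds automatically if $K\le0$ or $K\ge0$. More generally, it holds if $\sum K_k^+$ or $\sum K_k^-$ is integrable, as is assumed in later work such as [C, (1)].

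## 3. The verification theorem

For $u\in\mathcal U$ put

$$L^u\phi(y)=\sum_i b_i(y,u(y))\frac{\partial\phi}{\partial y_i}+\frac12\sum_{i,j}(\sigma\sigma^T)_{ij}(y,u(y))\frac{\partial^2\phi}{\partial y_i\partial y_j}. \tag{3.1}$$

The *Green measure* $G^u(y,H)$ is the expected time that $X^u$, started at $y$, spends in $H$ before its exit time $T$. A continuous $\phi:\overline S\to\mathbf R$ is *stochastically $C^2$* for $X^u$ if, for every $y\in S$, $L^u\phi$ exists $G^u(y,\cdot)$-a.e. and Dynkin's formula

$$\phi(y)=E^y\Big[\phi(X^u_{\theta_R})-\int_0^{\theta_R}L^u\phi(X^u_t)\,dt\Big] \tag{3.2}$$

holds for the times $\theta_R=T\wedge R\wedge\inf\{t>0;\ |X^u_t|\ge R\}$, $0<R<\infty$. (The definition in [BØ] requires the formula for more stopping times, which we do not need.)

The *intervention operator* is

$$\mathcal M\phi(y)=\sup_{\zeta\in Z}\{\phi(\gamma(y,\zeta))+K(y,\zeta)\}. \tag{3.3}$$

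As in [BØ], we suppose that the supremum is attained at a measurable selection $\zeta=\mathcal R_\phi(y)$.

We read the hypotheses below as they are used in the original proof. The HJB inequality (3.5) is taken at the control value in force, as in [BØ, (3.18)]. The terminal condition (3.7) includes the endpoint, as in [BØ, (3.21)]: thus $\phi(X_T)=g_T$, by definition if $T=T^*$. In (3.7) and (3.8), the states $X_{\tau_k}$ of (2.2) count as values of $X$.

**THEOREM 3.1 (Brekke–Øksendal).** Assume (2.5) and (2.6).

a) Let $\phi:\overline S\to\mathbf R$ be continuous. Suppose that for all $x\in S$, $u\in\mathcal U$ and $w\in\mathcal W$:

(3.4) $\phi$ is stochastically $C^2$ for $X^u$;

(3.5) $L^u\phi+f^u\le0$ a.e. with respect to $G^u(x,\cdot)$;

(3.6) $\phi\ge\mathcal M\phi$ on $\overline S$;

(3.7) $\phi(X_t)\to g_T$ a.s. as $t\to T$;

(3.8) the variables $\phi(X_\tau)$, for stopping times $\tau\le T$, are uniformly integrable.

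Then

$$\phi(x)\ge J^w(x)\quad\text{for all }x\in S,\ w\in\mathcal W. \tag{3.9}$$

b) Let $D=\{\phi>\mathcal M\phi\}$ be the continuation region. Suppose in addition that $\hat u\in\mathcal U$ satisfies

$$L^{\hat u}\phi+f^{\hat u}=0\quad\text{on }D\cap S. \tag{3.10}$$

Define $\hat w=(\hat u,\hat v)$ by $\hat\tau_0=0$ and

$$\hat\tau_{k+1}=\inf\{t>\hat\tau_k;\ X^{(k)}_t\notin D\}\wedge T^{(k)},\qquad \hat\zeta_{k+1}=\mathcal R_\phi(X_{\hat\tau_{k+1}^-}), \tag{3.11}$$

the intervention being void if $\hat\tau_{k+1}=T^{(k)}$. Suppose that, a.s. for every starting point,

(3.12) $\hat\tau_k\uparrow T$;

(3.13) $X_{\hat\tau_k^-}\notin D$ at every intervention that is not void.

Then $\phi=\Phi=J^{\hat w}$ on $S$, so $\hat w$ is optimal.

*Proof.* Fix $x\in S$ and $w=(u,v)\in\mathcal W$. Define the refund rate and the refund at the $k$-th intervention by

$$a=\max(-L^u\phi-f^u,\,0),\qquad c_k=\phi(X_{\tau_k^-})-\phi(X_{\tau_k})-K_k, \tag{3.14}$$

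with $a=0$ where $L^u\phi$ does not exist. By (3.6), $c_k\ge0$. We claim that

$$J^w(x)=\phi(x)-E^x\Big[\int_0^Ta(X_t)\,dt+\sum_{k\ge1}c_k\Big]. \tag{3.15}$$

*Never intervening is worth $\phi$.* By (3.5) we may replace $-L^u\phi$ by $f^u+a$ in (3.2). Let $R\to\infty$, using (2.5) for $f^u$, monotone convergence for $a$, and (3.7)–(3.8) for $\phi$. For the process without interventions this gives

$$\phi(y)=E^y\Big[\int_0^T(f^u+a)(X^u_t)\,dt+g_T\Big],\qquad y\in S. \tag{3.16}$$

*The last intervention can be deleted.* Let $Y_m$ be the total of profits and refunds under $w_m$. That is, $Y_m$ is the bracket in (3.16), evaluated along $X^{(m)}$, plus $\sum_{k\le m}(K_k+c_k)$. Each $K_k+c_k$ is integrable, by (3.8) for $w_{k-1}$ and $w_k$. So $Y_m$ is an integrable variable plus the nonnegative integral of $a$, and we may condition it.

The controls $w_{m-1}$ and $w_m$ agree before the $m$-th intervention, and neither intervenes after it. By (3.16) and the strong Markov property,¹ what they receive from that point on has, given $\mathcal F_{\tau_m}$, the expectation

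$$\phi(X_{\tau_m^-})\ \text{ under }w_{m-1},\qquad K_m+c_m+\phi(X_{\tau_m})\ \text{ under }w_m.$$

These are equal by (3.14). Hence $E^x[Y_m]=E^x[Y_{m-1}]=\dots=E^x[Y_0]=\phi(x)$. Computing $E^x[Y_m]$ from the second expression, we get

$$\phi(x)=E^x\Big[\int_0^{\tau_m}(f^u+a)(X_t)\,dt+\sum_{k\le m}(K_k+c_k)+\phi(X_{\tau_m})\Big]. \tag{3.17}$$

Subtract the expected refunds from both sides and let $m\to\infty$. The refunds converge monotonically. The remaining expectation tends to $J^w(x)$ by (2.5), (2.6), (3.7) and (3.8). This proves (3.15), with values in $[-\infty,\infty)$.

a) The refunds are nonnegative, so (3.15) gives (3.9).

b) By (3.12), $\hat w\in\mathcal W$. Between its interventions the state lies in $D\cap S$, where $a=0$ by (3.10). At each intervention that is not void, $c_k=(\phi-\mathcal M\phi)(X_{\hat\tau_k^-})=0$ by (3.11), (3.6) and (3.13). So (3.15) gives $J^{\hat w}=\phi$, and a) gives $\Phi=\phi$. □

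¹ Two boundary cases lie outside (3.16). Let $j\in\{m-1,m\}$. If $\tau_m=T^{(j)}$, only the bequest remains, and by (3.7) it equals $\phi$ at the current state. Also, an impulse at time $\tau_m=0$ may put the state on $\partial S$ although $T^{(j)}>0$. In that case condition at time $\varepsilon\wedge T^{(j)}$ and let $\varepsilon\downarrow0$, using (3.8) and the continuity of $\phi$.

**REMARK 3.2.** Condition (2.6) entered only in the last limit. Without it, (3.15) still holds if the sum in (2.4) is placed outside the expectation. So a) needs only the inequality "$\le$" in (2.6), and b) needs equality only for $\hat w$.

Under the other hypotheses, (3.15) also shows that $J^{\hat w}(x)=\phi(x)$ holds *if and only if* (3.13) holds for the starting point $x$. Thus (3.13) excludes no case in which the conclusion of b) is true. It is automatic, by right continuity of $X^{(k)}$, if $D$ is open in $\overline S$. This is so when $\mathcal M\phi$ is upper semicontinuous, an assumption made for instance in [C, Theorem 2.6].

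**REMARK 3.3.** Part a) is false without (2.6). The example is a form of the classical strategy of playing a fair game until one is ahead.

Let $U$ and $Z$ be single points, and take

$$S=(-1,1)\times(-\infty,1),\qquad dX^1=dX^2=dB,\qquad f=0,\qquad \phi(y)=g(y)=y_1,$$

with $B_0=0$. In $S$ let $\gamma(y)=(0,y_2)$ and $K(y)=y_1$. On $\partial S$ let $\gamma(y)=y$ and $K(y)=0$.

Then $\phi$ is smooth and bounded on $\overline S$, $L\phi=0$ and $\mathcal M\phi=\phi$. Impulses do not affect $X^2$, so $T<\infty=T^*$ a.s. for every admissible control. The path is continuous at $T$. (If impulses accumulate at $T$, then $X^1_t\to0$, and $X_T$ means the limit.) Hence (2.5) and (3.4)–(3.8) hold. The total profit is always $x_1+B_T\le x_1+1-x_2$, so every $J^w(x)$ is defined.

Now start at the origin and intervene whenever $|X^1|\ge2/3$. The process can leave $S$ only through the side $y_2=1$. Hence $B_T=1$ and $J^w(0)=1>0=\phi(0)$.

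**REMARK 3.4.** Both conclusions of b) can fail without (3.13). Again let $U$ and $Z$ be single points. Take $S=(-1,1)^2$, $dX=(1,1)\,dt$ and $\phi=g=0$. With $I=\{y\in\overline S;\ 0<y_1<1/2\}$, put

$$f=-1,\ K=0,\ \gamma(y)=(0,y_2)\ \text{ on }I,\qquad f=0,\ K=-1,\ \gamma(y)=(1/2,y_2)\ \text{ off }I.$$

Then $D=\overline S\setminus I$, $T\le2$ and $K\le0$, and $\hat w$ gives at most two impulses. So every hypothesis except (3.13) holds.

From the origin, $\hat w$ intervenes at once, although the origin lies in $D$, and $J^{\hat w}(0)=-1$. Never intervening gives $-1/2$. Every control either pays for an impulse or spends time at least $1/2$ in $I$. Therefore

$$J^{\hat w}(0)=-1<\Phi(0)=-\tfrac12<\phi(0)=0.$$
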